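# Identification under Limited Consideration: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the recovery of risk preferences from discrete choices when consideration sets are unobserved. Barseghyan, Molinari, and Thirkettle (2021) show that single crossing and one excluded regressor identify the preference distribution under a general consideration mechanism. We give a short proof that uses neither derivatives nor a recursive construction, and that does not require a density. One clause of the original statement, on certain consideration probabilities, is false as printed, and we prove it in a sharp corrected form. A coupling argument then yields identification of the model with independent consideration of each alternative.

## 1 Introduction

This paper studies what choices reveal about preferences when the researcher does not know which alternatives each decision maker (DM) evaluated. The benchmark result is Theorem 1 of Barseghyan, Molinari, and Thirkettle (2021, henceforth BMT; we follow the arXiv text). It states that under the Single Crossing Property (SCP), one excluded regressor with large support identifies the distribution of preferences, with almost no restriction on the distribution of consideration sets.

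The existing proof works with the preference density. It differentiates the choice probabilities and obtains relative consideration probabilities from one-sided limits of the derivatives. It then rebuilds the density along a recursively defined sequence of intervals, proves in a separate lemma that the recursion ends, and integrates to find the scale.

Our first contribution is a proof that needs none of these operations. We measure population masses in units of one fixed upper tail of the preference distribution. In these units, each relevant consideration probability is *exactly* the difference of two observed shares. The share of the first alternative then gives a linear equation with known coefficients. Its solution is unique, because a disagreement between two solutions would force another one a fixed distance higher up.

The argument also proves more, since the distribution need not have a density and the cutoffs need only be continuous. This matters in practice. BMT's proof requires a positive density at the top of the support, whereas the Beta densities estimated in their application vanish there.

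Our second contribution is to settle the theorem's last clause, which asserts that a certain consideration probability is identified for every alternative that is ever chosen. We give a counterexample and the exact condition. Our third contribution is a short proof of BMT's Theorem 5, on the Alternative-specific Random Consideration (ARC) model.

Section 2 describes preferences and Section 3 presents the results. Section 4 relates them to earlier work. Proofs are in Appendix A and use no result from BMT.

## 2 Preferences

As an example, think of insurance contracts listed from least to most coverage, with all premiums determined by one base price. Between any two contracts, DMs whose risk aversion is below some cutoff prefer less coverage, and those above it prefer more. The base price moves all cutoffs at once.

Formally, the choice set is $\mathcal D=\{d_1,\dots,d_D\}$. A DM of type $\nu$ facing the scalar regressor $x$ has utility $U_\nu(d_j,x)$. The function $U$ and an upper bound $\bar\nu$ on types are known. The distribution $F$ of $\nu$ is not.

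**Assumption T0.** The regressor has positive density on a set $\mathcal S\subset\mathbb R$.

**Assumption T1′.** $F$ is continuous, $F(0)=0$, $F(\bar\nu)=1$, and $F(\nu)<1$ for $\nu<\bar\nu$.

**Assumption T2′ (SCP).** For each $j<k$ there is a continuous cutoff $c_{j,k}:\mathcal S\to[-\infty,\infty]$. Type $\nu$ strictly prefers $d_j$ to $d_k$ if $\nu<c_{j,k}(x)$, is indifferent if $\nu=c_{j,k}(x)$, and strictly prefers $d_k$ otherwise.

The primed assumptions are weaker than BMT's T1 and T2, which ask for a continuous positive density $f$ on $[0,\bar\nu]$ and continuously differentiable cutoffs. Alternatives are indexed in BMT's natural order. Since $F$ is continuous, ties have probability zero at every $x$. We write $G=1-F$, with $G(-\infty)=1$ and $G(\infty)=0$.

## 3 Identification

Each DM draws a nonempty consideration set $\mathcal K\subset\mathcal D$ and chooses her best alternative in it.

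**Assumption I0.** $x$ and $\nu$ are independent.

**Assumption I1.** There is an interval $\mathcal X\subset\mathcal S$ on which $c_{1,2}$ takes every value in $[0,\bar\nu]$.

**Assumptions I2–I3.** The distribution $\mathcal Q$ of $\mathcal K$ given $(\nu,x)$ depends on neither $\nu$ nor $x$.

These are BMT's assumptions. Taking $\mathcal X$ to be an interval is the standing convention of their Appendix A.

The data are the shares $P_j(x)=\Pr(d=d_j\mid x)$ for $x\in\mathcal S$. An object is *identified* if it is the same for all admissible pairs $(F,\mathcal Q)$ that generate these shares. Let $\mathcal O(\mathcal A;\mathcal B)$ be the probability that $\mathcal K$ contains all of $\mathcal A$ and none of $\mathcal B$. For $j\ge2$, put

$$\lambda_j=\mathcal O(\{d_1,d_j\};\{d_2,\dots,d_{j-1}\}).$$

### 3.1 Single Common Excluded Regressor

The idea is visible with three alternatives and $c_{1,2}<c_{1,3}<c_{2,3}$. In that case

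$$
\begin{aligned}
P_1(x)&=\mathcal O(d_1;\emptyset)-\lambda_2G(c_{1,2}(x))-\lambda_3G(c_{1,3}(x)),\\
P_3(x)&=\mathcal O(d_3;\{d_1,d_2\})+\lambda_3G(c_{1,3}(x))+\mathcal O(\{d_2,d_3\};\emptyset)\,G(c_{2,3}(x)).
\end{aligned}
$$

Fix $\nu_0$ slightly below $\bar\nu$. While a cutoff moves from $\bar\nu$ to $\nu_0$, the higher cutoffs stay outside the support. Moving $c_{1,2}$ in this way therefore lowers $P_1$ by $\lambda_2G(\nu_0)$, and moving $c_{1,3}$ raises $P_3$ by $\lambda_3G(\nu_0)$.

The first equation is now linear in $G/G(\nu_0)$, with known coefficients. If two solutions differ at $c_{1,2}(x)$, they must also differ at the higher point $c_{1,3}(x)$. This is impossible near the top of the set where they differ. The same reasoning applies to any number of alternatives.

**Theorem 1.** *Suppose Assumptions I0–I3, T0, T1′, and T2′ hold, and*

1. *$\mathcal O(\{d_1,d_2\};\emptyset)>0$;*
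2. *for all $x\in\mathcal X$, $\nu\in[0,\bar\nu]$, and $1<j<D$,*
$$U_\nu(d_1,x)\ge U_\nu(d_j,x)\ \Rightarrow\ U_\nu(d_1,x)>U_\nu(d_{j+1},x).$$

*Then $F$, $\mathcal O(d_1;\emptyset)$, and $\mathcal O(\{d_1,d_2\};\emptyset)$ are identified. So is $\lambda_j$ for every $j$ in*

$$\mathcal J=\{j\ge2:\ c_{1,j}(x)<\bar\nu\text{ for some }x\in\mathcal X\}.$$

Under BMT's T1, identification of $F$ is the same as identification of $f$.

### 3.2 The Role of the Conditions

Apart from the weaker regularity assumptions, our wording differs from BMT's in two places. Both changes are forced.

**The last clause.** BMT state that $\lambda_j$ is identified whenever $P_j(x)>0$ for some $x$. Their proof treats only alternatives whose cutoff with $d_1$ enters the support, and all of these belong to $\mathcal J$. If $d_1$ is always considered, a positive share for $d_j$ at some $x\in\mathcal X$ does imply $j\in\mathcal J$. In general it does not, and the printed clause fails.

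**Example 1.** Let $\mathcal S=\mathcal X=[0,1]$ and $\bar\nu=1$, with $F$ uniform. Let the three utilities be $-x$, $\nu-2x$, and $2\nu-3x-4$, so that

$$c_{1,2}=x,\qquad c_{1,3}=x+2,\qquad c_{2,3}=x+4.$$

Give probability $1/3$ to each of $\{d_1,d_2\}$, $\{d_1,d_3\}$, and $\{d_3\}$. All of BMT's hypotheses hold, and $P_3=1/3$. Replacing $\{d_1,d_3\}$ by $\{d_1\}$ changes no choice, but lowers $\lambda_3$ from $1/3$ to $0$.

In fact, Theorem 1 extracts all the information about each $\lambda_j$ that the shares on $\mathcal X$ contain.

**Proposition 1.** *Suppose the assumptions of Theorem 1 hold with $\mathcal X=\mathcal S$, and let $r=\mathcal O(d_1;\emptyset)-\sum_{k\in\mathcal J}\lambda_k$. For $j\notin\mathcal J$, the values of $\lambda_j$ consistent with the data form exactly the interval $[0,r]$.*

**Ties.** BMT print Condition 2 with a strict inequality on the left. They explain it, and use it in their proof, as the strict ordering $c_{1,j}<c_{1,j+1}$, and they note that three-way ties involving $d_1$ must be excluded. That strict ordering implies our Condition 2. The printed implication alone gives only a weak ordering, which does not suffice even for $F$.

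**Example 2.** Let $\mathcal S=\mathcal X=[0,1]$ and $\bar\nu=1$. Let the utilities be $-x$, $\nu-2x$, and $3\nu-(3+5x)/2$, so that

$$c_{1,2}=x,\qquad c_{1,3}=\frac{1+c_{1,2}}2,\qquad c_{2,3}=\frac{1+c_{1,3}}2.$$

These cutoffs are strictly ordered except at $x=1$. Give $\{d_1,d_2\}$, $\{d_1,d_3\}$, and $\{d_2,d_3\}$ probabilities $1/21$, $4/21$, and $16/21$. Then

$$21P_1=F(c_{1,2})+4F(c_{1,3}),\qquad 21P_3=20-4\,[F(c_{1,3})+4F(c_{2,3})].$$

Let $\psi(\nu)=(1-\nu)^2\sin(\pi\log_2(1-\nu))$, with $\psi(1)=0$. This function is continuously differentiable on $[0,1]$, vanishes at both ends, and has $|\psi'|<7$. It also satisfies $\psi(\nu)+4\psi\big(\frac{1+\nu}2\big)=0$. Hence $F(\nu)=\nu$ and $F(\nu)=\nu+\psi(\nu)/10$ both have continuous positive densities and generate the same shares.

### 3.3 The ARC Model

The mechanism of Manski (1977) and Manzini and Mariotti (2014) has enough structure for a positive share to identify a consideration probability.

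**Assumption ARC.** Each $d_j$ is considered with probability $\varphi_j>0$, independently across alternatives, and at least one $\varphi_j$ equals one.

**Theorem 2.** *Suppose the assumptions of Theorem 1 and Assumption ARC hold. Then $F$, $\varphi_1$, and $\varphi_2$ are identified. So is $\varphi_j$ if $P_j(x)>0$ for some $x\in\mathcal S$.*

Here Condition 1 holds automatically. The proof generates two candidate models from the same random draws and compares their choices DM by DM.

## 4 Discussion

The closest work is BMT, and we know of no other proof of their theorem. We keep three of their ideas: decomposing the share of $d_1$ by its lowest-indexed rival, isolating each weight at the top of the support, and passing information from higher to lower types. What is new is the normalization by a fixed tail, which turns their limits of derivatives into exact differences. A single gap between cutoffs then delivers both the weights and uniqueness, so the recursion and its termination lemma disappear. Examining an extreme point of disagreement is a standard device for proving uniqueness.

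For the ARC model, BMT also compare the total share of the alternatives whose parameter is larger in one of two models. Comparisons of this kind are familiar from demand inversion (Berry, Gandhi, and Haile, 2013). We replace BMT's two monotonicity lemmas by the standard monotone coupling of independent indicators.

Later work addresses different settings. Barseghyan and Molinari (2023) and Cattaneo, Ma, and Masatlioglu (2023) identify mixtures of preference types from derivatives of shares, using prices that vary separately across two contexts. Allen (2024) shows that, in additive random utility models, bounded regressors typically leave consideration probabilities only partially identified. Proposition 1 is in the same spirit.

## Appendix A: Proofs

**Proof of Theorem 1.** Take $\bar x\in\mathcal X$ with $c_{1,2}(\bar x)=\bar\nu$. By Condition 2, $c_{1,j}(\bar x)\ge\bar\nu$ for all $j$. Shrink $\mathcal X$ to a compact interval containing $\bar x$, a zero of $c_{1,2}$, and, for each $j\in\mathcal J$, a point where $c_{1,j}<\bar\nu$. This preserves I1 and $\mathcal J$. Note that $2\in\mathcal J$.

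Suppose $c_{1,j}(x)\in[0,\bar\nu]$. That type is indifferent between $d_1$ and $d_j$. By Condition 2, applied repeatedly, she ranks $d_2,\dots,d_{j-1}$ strictly above both and $d_{j+1},\dots,d_D$ strictly below both. Hence the cutoffs

$$c_{k,j}(x)\quad(1<k<j),\qquad c_{j,k}(x),\ c_{1,k}(x)\quad(k>j)\tag{A.1}$$

all exceed $c_{1,j}(x)$. The set of such $x$ is compact and the cutoffs are continuous. So they exceed it by more than some $\delta\in(0,\bar\nu)$ that depends on neither $x$ nor $j$.

*Step 1: The weights.* Fix $\nu_0\in(\bar\nu-\delta,\bar\nu)$ larger than $\min_{\mathcal X}c_{1,j}$ for every $j\in\mathcal J$. For each $j\in\mathcal J$, the intermediate value theorem gives $x_j,y_j\in\mathcal X$ with $c_{1,j}(x_j)=\nu_0$ and $c_{1,j}(y_j)=\bar\nu$. These choices depend only on the known cutoffs.

At both points the cutoffs (A.1) exceed $\bar\nu$, so every DM ranks $d_j$ below $d_2,\dots,d_{j-1}$ and above $d_{j+1},\dots,d_D$. Only the comparison of $d_j$ with $d_1$ depends on her type. Thus

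$$P_j(x)=\mathcal O(d_j;\{d_1,\dots,d_{j-1}\})+\lambda_jG(c_{1,j}(x)),\qquad x\in\{x_j,y_j\}.$$

Therefore $w_j\equiv\lambda_jG(\nu_0)=P_j(x_j)-P_j(y_j)$ is identified. By Condition 1 and T1′, $w_2>0$.

*Step 2: The distribution.* By Condition 2, a DM who considers $d_1$ along with other alternatives rejects it exactly when she prefers the lowest-indexed of them, ties aside. Hence

$$P_1(x)=\mathcal O(d_1;\emptyset)-\sum_{j\ge2}\lambda_jG(c_{1,j}(x)),\qquad x\in\mathcal X.$$

The terms with $j\notin\mathcal J$ vanish, and at $\bar x$ the whole sum vanishes. So $\mathcal O(d_1;\emptyset)=P_1(\bar x)$ is identified, and $h=G/G(\nu_0)$ solves

$$\sum_{j\in\mathcal J}w_j\,h(c_{1,j}(x))=P_1(\bar x)-P_1(x),\qquad x\in\mathcal X.\tag{A.2}$$

Let $\tilde h$ come from another admissible model with the same shares. It also solves (A.2), and both functions vanish on $[\bar\nu,\infty]$. Suppose $N=\{\nu\ge0:h(\nu)\ne\tilde h(\nu)\}$ is nonempty. Pick $\nu\in N$ with $\nu>\sup N-\delta$ and, by I1, a point $x$ with $c_{1,2}(x)=\nu$. For $j>2$ we have $c_{1,j}(x)>\nu+\delta>\sup N$, so $h$ and $\tilde h$ agree at $c_{1,j}(x)$. Then (A.2) gives $w_2h(\nu)=w_2\tilde h(\nu)$, a contradiction.

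Thus $h$ is identified on $[0,\bar\nu]$. Since $G(0)=1$, so are $F=1-h/h(0)$ and $\lambda_j=w_jh(0)$ for $j\in\mathcal J$. This includes $\lambda_2=\mathcal O(\{d_1,d_2\};\emptyset)$. ∎

**Proof of Proposition 1.** By Theorem 1, $r$ is identified. It is the total probability of $\{d_1\}$ and of the sets containing $d_1$ whose next-lowest index lies outside $\mathcal J$. Hence $0\le\lambda_j\le r$. From each of these sets, $d_1$ is chosen with probability one at every $x\in\mathcal X$. For any $t\in[0,r]$, reassign their total mass by giving $t$ to $\{d_1,d_j\}$ and $r-t$ to $\{d_1\}$. The shares and $\lambda_2$ are unchanged, and $\lambda_j=t$. ∎

**Proof of Theorem 2.** Theorem 1 identifies $F$, $\varphi_1=\mathcal O(d_1;\emptyset)$, and $\varphi_2=\lambda_2/\varphi_1$. Fix $x$ with $P_j(x)>0$. Suppose $\varphi$ and $\tilde\varphi$ generate the same shares but differ at $j$, say $\varphi_j>\tilde\varphi_j$. Let $\mathcal E=\{d_k:\varphi_k>\tilde\varphi_k\}$. Draw $\nu\sim F$ and uniform variables $u_1,\dots,u_D$ on $[0,1]$, all independent, and set

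$$\mathcal K=\{d_k:u_k\le\varphi_k\},\qquad \tilde{\mathcal K}=\{d_k:u_k\le\tilde\varphi_k\}.$$

Passing from $\tilde{\mathcal K}$ to $\mathcal K$ adds only alternatives in $\mathcal E$ and removes only alternatives outside it. So whenever the choice from $\tilde{\mathcal K}$ lies in $\mathcal E$, the choice from $\mathcal K$ does too.

The converse fails with positive probability. Indeed, $d_j\in\mathcal E$ is chosen from $\mathcal K$ with probability $P_j(x)>0$. Given $(\nu,\mathcal K)$, the set $\tilde{\mathcal K}$ misses $\mathcal E$ with probability $\prod_{d_k\in\mathcal K\cap\mathcal E}(1-\tilde\varphi_k/\varphi_k)>0$. The total share of $\mathcal E$ at $x$ is therefore strictly larger under $\varphi$ than under $\tilde\varphi$, a contradiction. ∎
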